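# PASSES COME IN PAIRS: THE SPACE COMPLEXITY OF MULTI-PASS SKETCHED POWER ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power iteration clustering rests on computing vectors $B^rx$ for a graph matrix $B$ that is too large to store. When $B$ arrives as a stream, a recent paper offers two ways to do this: one pass with interleaved sketches, or $r$ passes with almost linear memory. We ask what can be done with an intermediate number $P$ of passes.

Let $B$ be $n\times n$ with stable rank at most $k$, and allow error $\varepsilon\|B\|^r\|x\|$. For every fixed $P\ge2$, all $P<r\le n$, large $k$ and small $\varepsilon$, the optimal memory is
$$r^2k^2\varepsilon^{-2/\lfloor P/2\rfloor}$$
up to one factor of $\log n$, whenever this quantity lies between $rn$ and $nk$. In this range a third pass is no better than two, a fourth improves $\varepsilon^{-2}$ to $\varepsilon^{-1}$, a fifth again gains nothing, and so on. For $r=O(\log n)$ we also determine the complexity outside this range, up to logarithmic factors. The lower bounds hold for all streaming algorithms, linear or not.

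## 1 INTRODUCTION

Mukherjee & Zhang (2024) recover the largest community of a stochastic block model (SBM) from the rows of $B^r$, where $B$ is the centered adjacency matrix and $r=\lceil\log n\rceil$. The paper *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering*, cited here as [AMMM], gives two streaming versions of this method. The first places independent sketches between the factors of $B^r$ and reads the stream once. For stable rank $k$ and error $\varepsilon\|B\|^r$, its analysis calls for about $r^2nk\varepsilon^{-2}+r^5k^2\varepsilon^{-4}$ counters. The second performs one exact multiplication per pass, so it needs $r$ passes and $O(n)$ counters per starting vector.

A user who can afford three or four passes, but not $\log n$, gains nothing from them with either method. It is natural to ask what each extra pass is worth. The answer depends on its parity.

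**Our Contribution.** We determine the trade-off for every fixed number of passes $P\ge2$.

- **Algorithm:** We give a two-pass correction step that multiplies the squared error by $\delta$, using $O(rn+r^2k^2/\delta)$ counters. It can be repeated, and it preserves the row distances used for clustering.
- **Communication Bound:** We prove a pointer chasing theorem in which the pointer is a real vector and each step multiplies it by a dense rectangular matrix.
- **Optimality:** We embed that problem in the powers of one symmetric matrix. The resulting bound matches the algorithm in $k$ and $\varepsilon$, and also in $r$ for memory between $rn$ and $nk$.

For example, take $k=n^{1/2}$, $\varepsilon=n^{-1/4}$ and $r=\lceil\log n\rceil$. Up to logarithmic factors, the optimal memory is:

| Passes | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Memory | $n^{3/2}$ | $n^{3/2}$ | $n^{5/4}$ | $n^{5/4}$ | $n^{7/6}$ | $n^{7/6}$ |

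Appendix A discusses earlier work and the ideas we borrow.

## 2 NOTATION, MODEL, AND GOAL

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathrm{sr}(B)=\|B\|_F^2/\|B\|^2$ for the stable rank, and $\mathbf e_i$ for the basis vectors. The number of passes $P\ge2$ is fixed, and $h=\lfloor P/2\rfloor$. Implied constants may depend on $P$.

**Streaming model.** A symmetric matrix $B\in\mathbb Z^{n\times n}$ with $\mathrm{sr}(B)\le k$ arrives as $n^{O(1)}$ additive entry updates of size $n^{O(1)}$. Each pass reads the same stream. A vector $x\in\mathbb Z^n$ with entries of size $n^{O(1)}$ is given beforehand, and the output is determined by the final memory state. The centered matrix $A-q\mathbf 1\mathbf 1^\top$ fits this model after clearing a polynomially bounded denominator of $q$.

**Goal.** With probability at least $2/3$, the algorithm must output $\hat y$ satisfying
$$\|\hat y-B^rx\|\le\varepsilon\|B\|^r\|x\|.\tag{1}$$
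Let $\mathsf{Sp}_P$ be the least number of bits of memory with which $P$ passes achieve this. Define
$$M_P(\varepsilon)=\begin{cases}\min\{n^2,\ k^2\varepsilon^{-2/h}\},&P=2h,\\[2pt] \min\{n^2,\ k^2\varepsilon^{-2/h},\ (nk^P\varepsilon^{-2})^{1/(h+1)}\},&P=2h+1.\end{cases}$$

**Theorem 2.1** (Pass–space trade-off). *For each $P\ge2$ there are $k_0$ and $\varepsilon_0>0$ such that the following hold whenever $k_0\le k\le n$, $P<r\le n$ and $0<\varepsilon\le\varepsilon_0$.*

1. *We have $\ \Omega(n+M_P(\varepsilon))\le\mathsf{Sp}_P\le O\big((rn+r^2M_P(\varepsilon))\log n\big)$.*
2. *If $rn\le r^2k^2\varepsilon^{-2/h}\le nk$, then*
$$\Omega\big(r^2k^2\varepsilon^{-2/h}\big)\le\mathsf{Sp}_P\le O\big(r^2k^2\varepsilon^{-2/h}\log n\big).$$

The third term of $M_{2h+1}$ is a weighted geometric mean of $k^2\varepsilon^{-2/h}$ and $nk$. Hence, for $r=O(\log n)$ and up to logarithmic factors, an odd pass helps only when the memory exceeds $nk$.

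## 3 SKETCHED RESIDUAL CORRECTION

### 3.1 SETUP AND ONE CORRECTION STEP

A CountSketch $S$ with $m\ge2$ rows has, in each column, one random sign in one random row (Charikar et al., 2002). With 4-wise independent hashing it satisfies the standard bounds
$$\mathbb E\langle Su,Sv\rangle=\langle u,v\rangle,\qquad\operatorname{Var}\langle Su,Sv\rangle\le\tfrac2m\|u\|^2\|v\|^2.\tag{2}$$
Applying Cauchy–Schwarz to each pair of columns gives, for fixed matrices $X$ and $Y$,
$$\mathbb E\big[\|SX\|_F^2\|SY\|_F^2\big]\le2\|X\|_F^2\|Y\|_F^2.\tag{3}$$

To keep numbers short, we use a randomized rounding $\mathrm{rd}(z)$ of vectors $z\in\mathbb R^m$, described in Appendix B. It has mean $z$ and independent coordinates, each of variance at most $\|z\|^2/m$.

The algorithm keeps a guess $v_i$ for each iterate $B^ix$, with $v_0=x$ throughout. Fix powers of two $m\ge16rk$ and $\mu\in[16km,32km)$.

---
**Subroutine A** TWO-PASS CORRECTION

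1. **Input:** guesses $v_1,\dots,v_r$.
2. Draw fresh independent CountSketches $S_1,\dots,S_{r-1}\in\mathbb R^{m\times n}$ and $T_2,\dots,T_{r-1}\in\mathbb R^{\mu\times m^2}$.
3. **First pass:** compute the residuals $w_i=Bv_{i-1}-v_i$ for $1\le i\le r$. For $2\le i<r$, store $T_i\operatorname{vec}(C_i)$, where $C_i=S_iBS_{i-1}^\top$.
4. Define $\widehat C_i$ by $\operatorname{vec}(\widehat C_i)=T_i^\top T_i\operatorname{vec}(C_i)$. For $i=1,\dots,r-1$, set
$$z_i^\circ=\widehat C_iz_{i-1}+S_iw_i,\qquad z_i=\mathrm{rd}(z_i^\circ).$$
5. **Second pass:** output $v_i'=B(v_{i-1}+S_{i-1}^\top z_{i-1})$ for $1\le i\le r$.

Terms containing $z_0$ are zero.

---

The matrices $C_i$ are the sketch factors of [AMMM]. Here each one occupies $O(km)$ counters instead of $m^2$, and they are applied to residuals. Their noise therefore shrinks as the guesses improve.

In the analysis we may assume $\|B\|=1$, by dividing $B$ by $\|B\|$ and each vector of index $i$ by $\|B\|^i$.

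**Lemma 3.1** (One step). *Let $\|B\|=1$ and $\Phi=\sum_{i=1}^r\|B^ix-v_i\|^2$. For all $j\le r$ and $u\in\mathbb R^n$,*
$$\mathbb E\langle u,B^jx-v_j'\rangle^2\le\frac{16\Phi}m\|Bu\|^2,\qquad\mathbb E\big[\|BS_{r-1}^\top\|_F^2\|z_{r-1}\|^2\big]\le16k\Phi.$$

*Proof.* See Appendix C.1. $\square$

### 3.2 MAIN UPPER BOUND

**Theorem 3.2** (Even and odd numbers of passes). *Let $2\le r\le n$, $1\le k\le n$ and $0<\varepsilon\le1$.*

*(a) With $2h$ passes and $O((rn+r^2k^2\varepsilon^{-2/h})\log n)$ bits, one can compute $\hat y$ that achieves (1) and satisfies, for every $u$,*
$$\mathbb E\langle u,\hat y-B^rx\rangle^2\le\frac{\varepsilon^2}{3k}\|B\|^{2r-4}\|Bu\|^2\|Bx\|^2.\tag{4}$$

*(b) With $2h+1$ passes and $O((rn+r^2M)\log n)$ bits, where $M=(nk^{2h+1}\varepsilon^{-2})^{1/(h+1)}$, one can achieve (1).*

*Proof.* Let $\|B\|=1$ and $\delta=16rk/m$. Start from $v_1=\dots=v_r=0$, so that $\Phi\le r\|Bx\|^2$. Summing the first bound of Lemma 3.1 over $j$ and over a basis shows that each call multiplies $\mathbb E\Phi$ by at most $\delta$.

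(a) Output the last guess $v_r$ after $h$ calls. The left side of (4) is at most
$$\frac{16}m\,\delta^{h-1}r\|Bx\|^2\|Bu\|^2=\frac{\delta^h}k\|Bx\|^2\|Bu\|^2.$$
Choose $m=O(rk\varepsilon^{-2/h})$ with $\delta^h\le\varepsilon^2/3$. Summing (4) over a basis and applying Markov's inequality gives (1).

(b) After $h$ calls, run steps 1–4 of one more call. During its single pass, also store $BS_{r-1}^\top R^\top$, where $R$ is an independent $\ell\times m$ CountSketch. Output
$$\hat y=Bv_{r-1}+(BS_{r-1}^\top R^\top)Rz_{r-1}.$$
By (2), this is an unbiased estimate of $v_r'$ with conditional mean squared error at most $\frac2\ell\|BS_{r-1}^\top\|_F^2\|z_{r-1}\|^2$. Lemma 3.1 now gives
$$\mathbb E\|\hat y-B^rx\|^2\le\Big(\frac{16k}m+\frac{32k}\ell\Big)r\delta^h\|x\|^2.$$
Take the least powers of two $\ell,m\geq 2$ with $\ell\ge144rM/n$ and $m\ge144rM/k$. Then $m\ge\ell$ and $\delta\le k^2/M\le1$. The last display is therefore at most $\frac13(nk/M)(k^2/M)^h\|x\|^2=\varepsilon^2\|x\|^2/3$, and Markov's inequality gives (1).

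The two algorithms use $O(rn+rkm)$ and $O(rn+rkm+n\ell)$ counters. Appendix B converts these counts to bits. $\square$

Together with the option of storing $B$, this proves both upper bounds in Theorem 2.1.

### 3.3 ROW DISTANCES AND THE SEPARATION SCALE

**Corollary 3.3** (Row distances). *Let $0<\zeta<1$. With $2h$ passes and $O(\zeta^{-2}(rn+r^2k^2\varepsilon^{-2/h})\log^2n)$ bits, one can estimate all distances $\|B^r_{i,\cdot}-B^r_{j,\cdot}\|$, with probability $1-1/n$, to within*
$$\zeta\|B^r_{i,\cdot}-B^r_{j,\cdot}\|+2\varepsilon\|B\|^{r-1}\|B_{i,\cdot}-B_{j,\cdot}\|.$$

*Proof.* Apply Theorem 3.2(a) to each column of a random $n\times t$ sign matrix $G$, where $t=\lceil16/\zeta^2\rceil$. Call the result $\widehat Y$, and let $u=\mathbf e_i-\mathbf e_j$. By Chebyshev's inequality, $\|u^\top B^rG\|/\sqrt t=(1\pm\zeta)\|B^ru\|$ except with probability $1/8$.

Each column $g$ of $G$ has $\mathbb E\|Bg\|^2\le k\|B\|^2$. So (4) and Markov's inequality give $\|u^\top(\widehat Y-B^rG)\|/\sqrt t\le2\varepsilon\|B\|^{r-1}\|Bu\|$ except with probability $1/12$. Take the median of $\|u^\top\widehat Y\|/\sqrt t$ over $O(\log n)$ parallel copies. $\square$

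Assumption 3.2 of [AMMM] posits a gap between within-cluster and across-cluster distances. Whenever the errors above are less than half of that gap, single linkage with a threshold at its midpoint recovers the clusters.

## 4 CHASING A VECTOR THROUGH RANDOM MATRICES

Let $d_0=1$ and let $d_1,\dots,d_{P+1}$ be positive integers. Player $j$ holds an independent uniform matrix $X_j\in\{\pm1\}^{d_j\times d_{j-1}}$. Put
$$u_0=1,\qquad u_j=X_ju_{j-1}/\sqrt{d_j}.$$
Then $\mathbb E\|u_j\|^2=1$ and $\mathbb E\|u_j\|^4\le3^j$, because a random sign vector $\sigma$ satisfies $\mathbb E\langle\sigma,v\rangle^4\le3\|v\|^4$.

There are $P$ rounds. In each round the players write fixed-length messages on a shared board, in the order $P+1,P,\dots,1$. The final board determines an output $\hat u\in\mathbb R^{d_{P+1}}$. Set
$$\theta=3^{-P-1},\qquad\eta=\theta^2/192,\qquad D=\min_{2\le j\le P+1}d_jd_{j-1}.$$

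The next lemma says that a short message about $X$ can predict $Xv$ only when $v$ is close to one low-dimensional subspace.

**Lemma 4.1** (One multiplication). *Let $X$ be uniform on a subset of $\{\pm1\}^{d'\times d}$ of density at least $e^{-\eta dd'}$. There is a subspace $W\subseteq\mathbb R^d$ with $\dim W\le d/4$ such that, for every $v\in\mathbb R^d$ and every subspace $W'\subseteq\mathbb R^{d'}$ with $\dim W'\le d'/4$,*
$$\mathbb E\operatorname{dist}\big(Xv/\sqrt{d'},W'\big)^2\ge\tfrac18\big(\operatorname{dist}(v,W)-\theta\|v\|\big)_+^2.$$

*Proof.* See Appendix C.2. $\square$

**Theorem 4.2** (Vector chasing). *Suppose $d_{P+1}\ge4$ and $D$ exceeds a constant depending on $P$. Every randomized protocol that writes at most $\eta D$ bits satisfies*
$$\Pr\big[\operatorname{dist}(u_{P+1},\operatorname{span}\hat u)>\theta/2\big]\ge\theta^5/2.$$

*Proof.* It suffices to treat deterministic protocols. Given any initial part of the board, the inputs are independent, and each is uniform on the values consistent with its owner's messages.

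**Step 1: The subspaces.** For $2\le j\le P+1$, let $\mathcal X_j$ be the set of values of $X_j$ consistent with the first $j-1$ rounds. Let $G_j$ be the event that $\mathcal X_j$ has density at least $e^{-\eta D}$. There are at most $2^{\eta D}$ boards, so $\Pr(G_j^c)\le(2/e)^{\eta D}$.

On $G_j$, let $W_{j-1}$ be the subspace that Lemma 4.1 assigns to $\mathcal X_j$. Otherwise let $W_{j-1}=\{0\}$. Put $W_{P+1}=\operatorname{span}\hat u$ and
$$\alpha_j=\big(\mathbb E\operatorname{dist}(u_j,W_j)^2\big)^{1/2}.$$

The subspace $W_j$ is determined by the first $j-1$ rounds and $X_{j+1},\dots,X_{P+1}$. For $j\le P$, this holds because player $j+1$ speaks before players $j,\dots,1$ in round $j$. For $j=P+1$, it holds because there are only $P$ rounds.

**Step 2: The recursion.** The subspace $W_1$ is independent of $u_1$, and $\mathbb Eu_1u_1^\top=I/d_1$. Hence $\alpha_1^2\ge3/4$.

For $j\ge2$, condition on the first $j-1$ rounds and on all inputs except $X_j$. This fixes $u_{j-1}$, $W_{j-1}$ and $W_j$, and leaves $X_j$ uniform on $\mathcal X_j$. Lemma 4.1 gives
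$$\alpha_j^2\ge\tfrac18\,\mathbb E\Big[\mathbf 1_{G_j}\big(\operatorname{dist}(u_{j-1},W_{j-1})-\theta\|u_{j-1}\|\big)_+^2\Big].$$
For large $D$, the fourth moment bound gives $\mathbb E[\mathbf 1_{G_j^c}\|u_{j-1}\|^2]\le\theta^2$. The triangle inequality in $L^2$ then yields $\alpha_j\ge(\alpha_{j-1}-2\theta)/3$, that is, $\alpha_j+\theta\ge(\alpha_{j-1}+\theta)/3$. Therefore $\alpha_{P+1}\ge\frac23\,3^{-P}-\theta=\theta$.

**Step 3: Probability.** The variable $\operatorname{dist}(u_{P+1},W_{P+1})^2$ has mean at least $\theta^2$ and second moment at most $1/\theta$. By the Paley–Zygmund inequality, it exceeds $\theta^2/4$ with probability at least $\frac9{16}\theta^5$. $\square$

## 5 FROM VECTOR CHASING TO MATRIX POWERS

We alternate narrow layers of dimension $a$ with wide layers of dimension $d$. A random block between them has stable rank about $a$ but contains $ad$ bits. When the block is scaled to have norm about one, a step from narrow to wide preserves a typical vector's length, and a step from wide to narrow shrinks it by $\sqrt{a/d}$. Each step costs a pass, but only every second step reduces the signal. This is the source of the parity.

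### 5.1 THE LAYERED MATRIX

Let $4\le a\le d$, with $d$ a power of four, and put $\gamma=\sqrt{a/d}$. Take layers $V_0,\dots,V_{2h+2}$, where odd layers have dimension $a$ and even layers have dimension $d$. Use the game of §4 with $d_j=\dim V_j$ for $j\ge1$, and regard $u_j$ as an element of $V_j$.

Let $H$ consist of $a$ rows of a $d\times d$ Hadamard matrix. If $P$ is even, set $X_{2h+2}=H^\top$. Define maps $Y_j:V_{j-1}\to V_j$ by
$$Y_1=\operatorname{diag}(X_1)H/\sqrt d,\qquad Y_j=X_j/\sqrt d\quad(2\le j\le2h+2).$$
Let $B_0$ be the symmetric matrix with blocks $Y_j$ and $Y_j^\top$ between consecutive layers, identity diagonal blocks on the odd layers, and zeros elsewhere. Then
$$\|B_0\|\ge1,\qquad\|B_0\|_F^2=5(h+1)a.\tag{5}$$
Write $[y]$ for the $V_{P+1}$ block of a vector $y$. In vector equations, $O(t)$ denotes a vector of norm $O(t)$.

**Lemma 5.1** (Powers of $B_0$). *There is a constant $K$ such that, with probability at least $1-\theta^5/8$, we have $\|B_0\|\le K$ and the following hold.*

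*(a) The vector $[B_0^ju_1]$ is zero for $j<P$, equals $\gamma^hu_{P+1}$ for $j=P$, and has norm at most $K^j\gamma^h$ for $j>P$.*

*(b) If $r>P$ and $Kr\gamma\le1$, then $\|B_0\|^r\le2^{r+1}$ and*
$$[B_0^{r-1}u_1]=\Lambda\big(u_{P+1}+O(r\gamma)\big)\quad\text{for some }\Lambda=\Omega\big(2^r(r\gamma)^h\big).$$

*Proof.* See Appendix C.3. $\square$

### 5.2 MAIN LOWER BOUNDS

*Proof of the lower bounds in Theorem 2.1.*

**Step 1: Simulation.** Given a streaming algorithm, run $O(1)$ independent copies. Select the output that is the center of the smallest ball containing more than half of the outputs. This achieves (1) with $3\varepsilon$ in place of $\varepsilon$, except with probability $\theta^5/8$.

In the instances of Steps 2 and 3, $x$ is fixed and every entry of $B$ is known to some player. Fixed multiples of $B$ and $x$ have polynomially bounded integer entries, and we pad with zeros to dimension $n$. The players insert their entries in the order $P+1,\dots,1$, and each writes the memory state on the board after its turn. They write $O(\mathsf{Sp}_P)$ bits in total and output $\hat u=[\hat y]$.

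Suppose that $\operatorname{dist}(u_{P+1},\operatorname{span}\hat u)\le\theta/2$ whenever the algorithm succeeds and the event of Lemma 5.1 holds. Then Theorem 4.2 gives $\mathsf{Sp}_P=\Omega(ad)$. We now arrange this in two ways. In both, $L$ is a large constant, chosen before $\varepsilon_0$, and a large $k_0$ makes $a$ and $D=ad$ large enough.

**Step 2: The bound in part 2.** Take $a=\lfloor k/(5h+5)\rfloor$, and choose $d$ so that
$$L\varepsilon^{1/h}\le r\gamma\le2L\varepsilon^{1/h}.$$
For small $\varepsilon_0$ we have $d\ge a$ and $Kr\gamma\le1$. The hypothesis $r^2k^2\varepsilon^{-2/h}\le nk$ gives $d\le n/L^2$, so the layers fit in dimension $n$.

Let $B=B_0$, which has stable rank at most $k$ by (5). Let $x=H^\top\mathbf 1/\sqrt{ad}\in V_0$. Then $\|x\|=1$ and $Bx=u_1$. By Lemma 5.1(b),
$$[\hat y]/\Lambda=u_{P+1}+O\big(r\gamma+\varepsilon(r\gamma)^{-h}\big)=u_{P+1}+O\big(L\varepsilon^{1/h}+L^{-h}\big).$$
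The error is at most $\theta/2$ for suitable $L$ and $\varepsilon_0$. Hence $\mathsf{Sp}_P=\Omega(ad)=\Omega(r^2k^2\varepsilon^{-2/h})$.

**Step 3: The bound $\Omega(M_P)$.** Put $\kappa=L^{-P-1}$, assume $\varepsilon_0\le\kappa$, and let $M=M_P(\varepsilon/\kappa)$. Then $k^2\le M\le n^2$ and $M\ge\kappa^2M_P(\varepsilon)$. Set
$$\bar a=\max\{k,M/n\},\qquad\bar d=M/\bar a,\qquad\nu=\big\lceil L\sqrt{\bar a/k}\,\big\rceil.$$
These satisfy $k\le\bar a\le\bar d\le n$. The definition of $M_P$ gives
$$\varepsilon^2(\bar a/k)^P(\bar d/\bar a)^h=\varepsilon^2(M/k^2)^h(\bar a/k)^{P-2h}\le\kappa^2.\tag{6}$$

Let $a$ and $d$ be the largest powers of four not exceeding $\bar a/(2h+4)$ and $\bar d/(2h+4)$. Add one new coordinate $\mathbf e_*$, with $B_0\mathbf e_*=0$, and define
$$\psi=(\mathbf e_*+u_1)/\sqrt2,\qquad B=B_0+\nu\psi\psi^\top,\qquad x=\mathbf e_*.$$
Since $\psi^\top B_0\psi\ge0$, the norm $\lambda=\|B\|$ is at least $\nu$. By (5), $\mathrm{sr}(B)\le2+10(h+1)a/\nu^2\le k$.

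On the event of Lemma 5.1, and for large $L$, the number $\lambda$ is the top eigenvalue of $B$ and $\lambda\le2\nu$. Its unit eigenvector $\chi$ satisfies $\lambda\chi=B_0\chi+\nu\langle\psi,\chi\rangle\psi$. So, after choosing its sign, $\|\chi-\psi\|\le2K/\nu$. It follows that $\psi^\top B^ix\ge\lambda^i(2^{-1/2}-4K/\nu)$. Thus
$$\beta_i:=\nu\psi^\top B^ix\in[\nu\lambda^i/2,\ \nu\lambda^i]\qquad(i\ge0).$$

Since $B_0x=0$, telescoping gives $B^rx=\sum_{j<r}\beta_{r-1-j}B_0^j\psi$. Apply Lemma 5.1(a), and bound the terms with $j>P$ by a geometric series of ratio $K/\lambda$. Adding the algorithm's error $3\varepsilon\lambda^r$, we obtain
$$[\hat y]=\frac{\beta_{r-1-P}\gamma^h}{\sqrt2}\Big(u_{P+1}+O\big(\nu^{-1}+\varepsilon\nu^P\gamma^{-h}\big)\Big).$$
By (6), the error in parentheses is $O(L^{-1}+L^P\kappa)=O(1/L)$. Hence $\mathsf{Sp}_P=\Omega(ad)=\Omega(M_P(\varepsilon))$.

**Step 4: The bound $\Omega(n)$.** Let $B=zz^\top$ and $x=\mathbf e_1$, where $z=(\lceil\sqrt n\rceil,\sigma)$ and $\sigma\in\{\pm1\}^{n-1}$ is uniform. The last $n-1$ entries of $B^rx$ have signs $\sigma$ and magnitude $\Omega(\|B\|^r/\sqrt n)$. A correct output therefore reveals all but an $O(\varepsilon^2)$ fraction of $\sigma$. For fixed random bits and small $\varepsilon_0$, each final state is correct for at most $2^{n/2}$ values of $\sigma$. So there are $2^{\Omega(n)}$ states. $\square$

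**Takeaway.** With memory $M$ between $rn$ and $nk$, each pair of passes reduces the error by a factor of about $rk/\sqrt M$. No algorithm does better, and an unpaired pass adds nothing beyond logarithmic factors.

## 6 CONCLUSION

We have determined what a fixed number of passes buys between the one-pass and $r$-pass methods of [AMMM]. The lower bounds concern computing $B^rx$ for worst-case signed matrices, so they do not rule out cheaper ways to cluster an SBM. Two questions remain open: the exact dependence on $r$ outside the range of Theorem 2.1(2), and the trade-off when $P$ grows with $n$.

## A RELATED WORK

The closest work is [AMMM], which extends the stable-rank guarantee of Cohen et al. (2016) to chains of matrices. Interleaved sketches appear earlier in Braverman et al. (2018), who estimate $\operatorname{tr}B^r$ in either one pass or $\lceil r/2\rceil$ passes. Heddes et al. (2026) sketch tensor networks, including chains, with error measured against a product of Frobenius norms. That product can be $k^{r/2}\|B\|^r$ in our setting. Chang & Yang (2026) imitate power iteration in one pass for low-rank approximation. Kacham & Woodruff (2023) prove trade-offs between rounds and linear measurements for matrix recovery. We know of no earlier matching bounds for (1) with an intermediate number of passes.

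Correcting a whole trajectory using a cheap approximate propagator is the idea of the parareal method (Lions et al., 2001). Related schemes are sequential Monte Carlo (Halton, 1962) and Richardson iteration for matrix powers (Ahmadinejad et al., 2020). Sketching each index of an array and then hashing the result again is used by Ahle et al. (2020). Our lower bound combines the speaking order of pointer chasing (Nisan & Wigderson, 1993; Guha & McGregor, 2008) with anti-concentration on large sets, as in the Gap-Hamming proofs of Chakrabarti & Regev (2012), Vidick (2012) and Sherstov (2012).

## B STREAMING UPDATES AND BIT COMPLEXITY

Everything accumulated during a pass is linear in $B$. An update to one entry of $B$ changes one entry of each $C_i$, and hence one counter of $T_i\operatorname{vec}(C_i)$. An entry of $\widehat C_i$ is a signed counter, so neither $C_i$ nor $\widehat C_i$ is ever stored. We may assume $m,\mu,\ell\le n^{O(1)}$, since otherwise the claimed space suffices to store $B$ and compute exactly. Each hash function then takes $O(\log n)$ bits.

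For a nonzero integer vector $z\in\mathbb Z^m$, let $2^s$, with $s\in\mathbb Z$, be the largest power of two not exceeding $2\|z\|/\sqrt m$. To form $\mathrm{rd}(z)$, round each coordinate independently and without bias to an adjacent multiple of $2^s$. Each variance is at most $4^s/4\le\|z\|^2/m$. The result is integral, and equals $2^s$ times an integer vector with entries of size at most $\sqrt m+1$. We set $\mathrm{rd}(0)=0$.

After $t$ calls, each $v_i$ with $i\ge1$ is a sum of at most $t$ terms. Each term is a power of two times an integer vector with entries of size $n^{O(t)}$. Indeed, step 5 adds one term to $v_{i-1}$ and multiplies each term by $B$. We store the terms separately, which takes $O(\log n)$ bits per coordinate for fixed $P$. We store the residuals and the output in the same way.

By induction, the unrounded vector $z_i^\circ$ has entries of $O(r\log n)$ bits. Only one such vector is held at a time, so it costs $O(rm\log n)$ bits. This is within the bounds of Theorem 3.2.

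## C DEFERRED PROOFS

### C.1 Lemma 3.1 (One step)

Write $\rho_i=B^ix-v_i$ and $\rho_i'=B^ix-v_i'$. Define
$$f_i=v_i'-v_i=w_i+BS_{i-1}^\top z_{i-1},\qquad\xi_i=S_i^\top z_i-f_i.$$
Then $\rho_1=f_1=w_1$. For $i\ge2$ we have $\rho_i=w_i+B\rho_{i-1}$ and $f_i=w_i+Bf_{i-1}+B\xi_{i-1}$. Therefore
$$\rho_j'=\rho_j-f_j=-\sum_{i<j}B^{j-i}\xi_i.\tag{7}$$

With $N_i=\widehat C_i-C_i$, we have $z_i^\circ=S_if_i+N_iz_{i-1}$, and so
$$\xi_i=(S_i^\top S_i-I)f_i+S_i^\top N_iz_{i-1}+S_i^\top(z_i-z_i^\circ).\tag{8}$$
Expose the randomness in increasing order of $i$, taking first $S_i$, then $T_i$, then the rounding. The vector $f_i$ is fixed before $S_i$ is exposed. Hence the terms of (8), over all $i$, are martingale differences.

Let $b_0=0$, and for $1\le i<r$ put
$$b_i=\mathbb E\big[\|BS_i^\top\|_F^2\|z_i\|^2\big],\qquad\tau_i=\frac2m\mathbb E\|f_i\|^2+\frac4\mu b_{i-1},\qquad\tau=\sum_{i<r}\tau_i.$$
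For any $y$ fixed before $T_i$ is exposed, (2) gives
$$\mathbb E_{T_i}\langle y,N_iz_{i-1}\rangle^2\le\frac2\mu\|y\|^2\|S_iBS_{i-1}^\top\|_F^2\|z_{i-1}\|^2.\tag{9}$$
Sum (9) over a basis of $\mathbb R^m$ and apply (3) to $S_i$. For every fixed matrix $Y$, this gives
$$\mathbb E\big[\|S_iY\|_F^2\|z_i^\circ\|^2\big]\le2\|Y\|_F^2\Big(\mathbb E\|f_i\|^2+\frac{2m}\mu b_{i-1}\Big)=m\tau_i\|Y\|_F^2.\tag{10}$$
Rounding at most doubles the expected squared norm. So taking $Y=B$ yields
$$b_i\le2km\tau_i.\tag{11}$$

The first two terms of (8) together contribute at most $\tau_i\|u\|^2$ to $\mathbb E\langle u,\xi_i\rangle^2$. This follows from (2) for the first term, and from (9) with $y=S_iu$ and (3) for the second. The rounding term contributes at most $\frac1m\mathbb E[\|S_iu\|^2\|z_i^\circ\|^2]\le\tau_i\|u\|^2$, by (10). Now (7) gives
$$\mathbb E\rho_j'=0,\qquad\mathbb E\langle u,\rho_j'\rangle^2\le2\sum_{i<j}\tau_i\|B^{j-i}u\|^2\le2\tau\|Bu\|^2.\tag{12}$$

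Consequently $\mathbb E\|f_j\|^2=\|\rho_j\|^2+\mathbb E\|\rho_j'\|^2\le\|\rho_j\|^2+2k\tau$. Summing the definition of $\tau_i$ and using (11), we get
$$\tau\le\frac2m(\Phi+2rk\tau)+\frac{8km}\mu\tau\le\frac{2\Phi}m+\frac34\tau.$$
Thus $\tau\le8\Phi/m$. The two claims follow from (12) and (11). $\square$

### C.2 Lemma 4.1 (One multiplication)

**Step 1: Few directions have small variance.** List the entries of $X$ as a vector $Y$. Put $\Delta=\eta dd'$ and $\beta_i=\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]$. The relative entropy of $Y$ with respect to the uniform distribution is at most $\Delta$. The chain rule and Pinsker's inequality therefore give $\mathbb E\|\beta\|^2\le2\Delta$. The vector $Y-\beta$ has mean zero and diagonal covariance with entries $1-\mathbb E\beta_i^2$.

Let $Q$ project onto the eigenvectors of $\operatorname{Cov}Y$ with eigenvalue below $1/4$. Since $Y-\beta=(Y-\mathbb EY)-(\beta-\mathbb E\beta)$,
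$$\operatorname{rank}Q-2\Delta\le\mathbb E\|Q(Y-\beta)\|^2\le\tfrac12\operatorname{rank}Q+4\Delta.$$
Hence $\operatorname{rank}Q\le12\Delta=\theta^2dd'/16$, and $\operatorname{Cov}Y\succeq\frac14(I-Q)$. From now on we view $Q$ as acting on $d'\times d$ matrices.

**Step 2: The subspace $W$.** The quadratic form $v\mapsto\sum_{i\le d'}\|Q(\mathbf e_iv^\top)\|_F^2$ has trace $\operatorname{rank}Q$. Let $W$ be spanned by its eigenvectors with eigenvalue above $\theta^2d'/4$. Then $\dim W\le d/4$.

**Step 3: The variance bound.** The claim is trivial for $v\in W$. Otherwise let $\bar v$ be the unit vector along the component of $v$ orthogonal to $W$. The form $y\mapsto\|Q(y\bar v^\top)\|_F^2$ has trace at most $\theta^2d'/4$. It is therefore at most $\theta^2\|y\|^2$ on a subspace of codimension at most $d'/4$. Intersect this subspace with $(W')^\perp$ to obtain $U$ with $\dim U\ge d'/2$.

For every unit vector $y\in U$,
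$$\|(I-Q)(yv^\top)\|_F\ge\langle(I-Q)(yv^\top),y\bar v^\top\rangle=\langle v,\bar v\rangle-\langle yv^\top,Q(y\bar v^\top)\rangle\ge\operatorname{dist}(v,W)-\theta\|v\|.$$
Thus $\operatorname{Var}(y^\top Xv)\ge\frac14(\operatorname{dist}(v,W)-\theta\|v\|)_+^2$. Sum over an orthonormal basis of $U$ and divide by $d'$. $\square$

### C.3 Lemma 5.1 (Powers of $B_0$)

**Step 1: Norms.** Listing the odd layers first, write
$$B_0=\begin{pmatrix}I&Z\\Z^\top&0\end{pmatrix},\qquad ZZ^\top=2I+F.$$
The matrix $F$ is block tridiagonal on $V_1,V_3,\dots,V_{2h+1}$. Its diagonal blocks are $Y_jY_j^\top+Y_{j+1}^\top Y_{j+1}-2I$, and its block from $V_j$ to $V_{j+2}$ is $Y_{j+2}Y_{j+1}$.

We use Theorem 4.6.1 of Vershynin (2018). A uniform $d\times b$ sign matrix $G$ satisfies $\|G^\top G/d-I\|\le\max(s,s^2)$ with probability at least $1-2e^{-t^2}$, where $s=C(\sqrt b+t)/\sqrt d$ and $C$ is absolute.

Apply this to the $d\times2a$ matrices $(X_{j+1}\ \ X_{j+2}^\top)$ for odd $j<2h$, and to $X_{2h+2}$ when it is random. The Hadamard blocks contribute no error. With probability at least $1-\theta^5/8$ we obtain $\|F\|\le K_0\gamma$ for a constant $K_0$. On this event,
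$$\|B_0\|=\tfrac12\Big(1+\sqrt{1+4\|Z\|^2}\Big)\le2+K_0\gamma/3.$$
This gives both norm bounds once $K\ge2K_0+2$.

**Step 2: An exact expansion.** Define polynomials by $\phi_0=0$, $\phi_1=1$ and $\phi_{N+1}(t)=\phi_N(t)+t\phi_{N-1}(t)$. By induction,
$$B_0^ju_1=\big(\phi_{j+1}(ZZ^\top)u_1,\ Z^\top\phi_j(ZZ^\top)u_1\big).$$
Let $J$ be restriction to $V_{2h+1}$, followed by $Y_{2h+2}$ if $P$ is odd. Then $\|J\|=O(1)$, and
$$[B_0^ju_1]=J\phi_N(2I+F)u_1,\qquad N=j+2h+1-P.$$
Since $F$ is block tridiagonal, $JF^iu_1=0$ for $i<h$, and $JF^hu_1=Y_{P+1}\cdots Y_2u_1=\gamma^hu_{P+1}$. Write $\phi_N(2+t)=\sum_ic_{N,i}t^i$, where all $c_{N,i}\ge0$. Then
$$[B_0^ju_1]=c_{N,h}\gamma^hu_{P+1}+O\Big(\sum_{i>h}c_{N,i}(K_0\gamma)^i\Big).\tag{13}$$

**Step 3: Part (a).** For $j<P$, the polynomial $\phi_N$ has degree below $h$. For $j=P$, it is monic of degree $h$. For all $j$, since $\gamma\le1$, the norm of $[B_0^ju_1]$ is at most
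$$\|J\|\gamma^h\phi_N(2+K_0)\le\|J\|\gamma^h(3+K_0)^{j+1}.$$
This proves (a) for large $K$.

**Step 4: Part (b).** Take $j=r-1$, so that $N\in\{r-1,r\}$ and $N\ge2h+1$. The polynomial $\phi_N$ has nonnegative coefficients and degree at most $r$. Checking monomial by monomial gives $c_{N,i+1}\le rc_{N,i}$. Since $K_0r\gamma\le1/2$, the remainder in (13) is $O(c_{N,h}\gamma^h\cdot r\gamma)$.

It remains to bound $c_{N,h}$ from below. From $\sum_N\phi_N(t)z^N=z/(1-z-tz^2)$ we get
$$\sum_Nc_{N,h}z^N=\frac{z^{2h+1}}{(1-z-2z^2)^{h+1}}.$$
The coefficient of $z^i$ in $(1-z-2z^2)^{-1}$ is $(2^{i+1}+(-1)^i)/3\ge2^{i-1}$. Hence
$$c_{N,h}\ge2^{N-3h-2}\binom{N-h-1}h=\Omega(2^rr^h).$$
Taking $\Lambda=c_{N,h}\gamma^h$ proves (b). $\square$
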